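# The Limits of Averaging in Federated Lipschitz Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The FFGB.L method of Shen, Hassani, Kale and Karbasi fits noiseless Lipschitz labels by averaging functions that the clients compute in isolation. Its error does not vanish as clients are added. We determine, up to constant factors, the smallest error that any method of this form can have. Suppose that $N$ clients hold $M$ samples each in $[0,1]^d$, the target is $1$-Lipschitz, and the output must be $\Lambda$-Lipschitz. For $d\ge3$ the minimax squared error is of order $M^{-2/d}(N^{-2/(d+2)}+\Lambda^{-2/(d+1)})$, whereas pooling the data gives $(NM)^{-2/d}$. Dimensions one and two have different rates, which we also determine, including all logarithms. The rates hold for every choice of known client densities bounded above and below, whether identical or not. As consequences, we obtain the best possible radius of convergence for methods of the FFGB.L type on such data, and the sharp bias–variance trade-off for recovering a Lipschitz function from noiseless random samples.

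## 1 Introduction

Federated learning (FL) trains one model from data that stay on many client machines, and the server usually combines the clients' work by averaging (McMahan et al., 2017). Shen et al. (2022) carried this scheme from parameter vectors to functions. For least squares with noiseless $L$-Lipschitz labels they proposed FFGB.L, in which every client approximates a Lipschitz extension of its own data by weak learners of quality $\gamma$. The method can be run in one round and returns an $L/\gamma$-Lipschitz function. It converges to a neighborhood of the optimum whose radius is proportional to a Wasserstein-1 distance between the client samples.

This radius persists even when all clients sample from one distribution, because finite samples lie at a positive distance from each other. One might blame the particular extension, which is biased upward, and hope that better local functions would make the average as accurate as a model trained on the pooled data. With noisy labels and a known feature distribution the hope is justified: there are rate-optimal estimators that are sums over the data, and a sum splits exactly among clients.

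In this paper we show that the hope fails for noiseless labels, and we find by how much.

**Contributions.** We study all methods that average locally computed functions and return a $\Lambda L$-Lipschitz function. FFGB.L is one of them, with $\Lambda=1/\gamma$.

1. **A lower bound for every averaging method.** The bound allows unlimited local computation, different procedures on different clients, shared randomness and full knowledge of all feature distributions. Even for $\Lambda=\infty$, averaging loses a polynomial factor in $N$ against pooling.

2. **A matching algorithm.** Our method FlowAvg attains the bound for all $M\ge3$, $N$, $\Lambda$ and $d$. Each client needs to know only its own feature distribution. The table gives the extreme cases of the squared error, in units of $L^2M^{-2/d}$.

   | | $d=1$ | $d=2$ | $d\ge3$ |
   |---|---|---|---|
   | FFGB.L with an exact oracle | $1$ | $1$ | $1$ |
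   | Best averaging, $\Lambda=\infty$ | $(\log N)/N$ | $(N\log N)^{-1/2}$ | $N^{-2/(d+2)}$ |
   | Best averaging, $N\to\infty$ | $(\Lambda\log\Lambda)^{-1}$ | $\Lambda^{-2/3}$ | $\Lambda^{-2/(d+1)}$ |
   | Extension of the pooled data | $N^{-2}$ | $N^{-1}$ | $N^{-2/d}$ |

3. **The optimal radius.** For many uniformly sampling clients and $d\ge3$, the best radius is of order $L^2\omega^2\gamma^{2/(d+1)}$, where $\omega$ is the Wasserstein parameter of Shen et al. Their guarantee is proportional to $\omega/\gamma^2$.

4. **A bias–variance trade-off without noise.** For a single sample, reducing the bias by a factor $\varepsilon$ multiplies the variance by $\log(1/\varepsilon)$ if $d=1$, by $\varepsilon^{-2}/\log(1/\varepsilon)$ if $d=2$, and by $\varepsilon^{-d}$ if $d\ge3$. These costs are necessary and sufficient.

### 1.1 Related work

One-round averaging is well studied for noisy regression. Zhang et al. (2015) showed that averaged kernel ridge estimators attain the pooled rate when the number of machines is moderate. Shang and Cheng (2017) and Chang et al. (2017) found limits on that number for splines and local averages, and Ryu and Kim (2022) analyzed averaged nearest neighbor rules. These results concern particular local estimators. Zhu and Lafferty (2018) and Szabó and van Zanten (2020) allow arbitrary estimators, but their lower bounds come from a limit on communicated bits. We know of no earlier sharp rate for arbitrary averaging methods with noiseless labels and known feature distributions, with or without a Lipschitz constraint on the output.

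The closest lower bounds are those on the bias–variance trade-off by Low (1995) and by Derumigny and Schmidt-Hieber (2023). The latter bound changes of expectation by variances and divergences. In our model, their two-point inequalities applied to a single bump give the factor $\varepsilon^{2-d}$, which falls short in every dimension.

Our lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995), and the idea of a least favorable nuisance direction (Stein, 1956). The new ingredient is a multiscale prior together with a nuisance direction chosen after seeing the sample locations. The algorithm combines inverse probability weights (Horvitz and Thompson, 1952) with the telescoping of multilevel Monte Carlo (Heinrich, 2001). We organize the telescoping as a unit flow, as in the theory of electrical networks (Lyons and Peres, 2016).

## 2 Preliminaries

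### 2.1 Notation

Let $\mathcal X=[0,1]^d$. We write $\|x\|$ and $|x|_\infty$ for the Euclidean and maximum norms, $x^{(n)}$ for the $n$th coordinate, and $|A|$ for the volume of a set. For $f:\mathcal X\to\mathbb R$, $\|f\|_{\rm lip}$ is its Euclidean Lipschitz constant and $\|f\|_\alpha$ its $\mathcal L^2(\alpha)$ norm. The map $\Pi_W$ clips a number to $[-W,W]$, and $\mathrm W_p$ is the Wasserstein-$p$ distance. We set
$$\lg t=\log_2(2+t),\qquad \mathcal F_L=\{f:\ \|f\|_{\rm lip}\le L,\ \|f\|_\infty\le L\}.$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and on the density bound $\kappa$ of Assumption 1.

### 2.2 Lipschitz Extensions and FFGB.L

Given data $(x_j,f(x_j))$ with $f\in\mathcal F_L$, the extension of McShane (1934) is
$$u(x)=\min_j\big(f(x_j)+L\|x-x_j\|\big).\tag{1}$$
It is $L$-Lipschitz and satisfies $0\le u(x)-f(x)\le2LR(x)$, where $R(x)$ is the distance from $x$ to the nearest data point. For $n$ independent points with densities at least $1/\kappa$ we have $\mathbb P(R(x)>t)\le e^{-cnt^d}$. Hence
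$$\mathbb E|u(x)-f(x)|^q\le C(Ln^{-1/d})^q,\qquad q=1,2,3.\tag{2}$$

In FFGB.L, client $i$ forms the extension $u_i$ of its data and obtains weak learners $h_i^k$ for it from an oracle. On a query $\phi$, the oracle returns $h$ such that $\phi-h$ is smaller than $\phi$ by a factor $1-\gamma$, both in Lipschitz seminorm and in supremum norm on the client's sample. The local steps are $g\leftarrow(1-\eta)g+\eta h_i^k$, and the server averages.

Let $\hat\alpha_i$ be the empirical feature measure of client $i$, and let $\hat\alpha$ be the mean of these measures. Theorem 3 of Shen et al. (arXiv version) bounds the limiting squared error in $\mathcal L^2(\hat\alpha)$ by
$$O\!\left(\frac{(DL^2+BL)\,\omega}{\gamma^2}\right),\qquad \omega=\frac1N\sum_{i=1}^N\mathrm W_1(\hat\alpha,\hat\alpha_i).\tag{3}$$
Here $B$ bounds the labels and $D$ bounds the Hausdorff distances between client samples.

## 3 Federated Functional Averaging

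**Assumption 1.** Each feature distribution $\alpha_i$, $1\le i\le N$, has a density $p_i$ with values in $[1/\kappa,\kappa]$. Client $i$ holds $D_i=\{(x_{i,j},f(x_{i,j}))\}_{j=1}^M$, where $M\ge3$, $f\in\mathcal F_L$, and all $x_{i,j}\sim\alpha_i$ are independent.

**Definition 1.** An *averaging method with budget* $\Lambda\in[1,\infty]$ consists of measurable procedures $\mathcal A_i$ and a shared random seed $\xi$ independent of the data. Its output is
$$\hat f=\frac1N\sum_{i=1}^Ng_i,\qquad g_i=\mathcal A_i(D_i,\xi)\in\mathcal L^2(\mathcal X).$$
We require $\|\hat f\|_{\rm lip}\le\Lambda L$ whenever the labels come from a function in $\mathcal F_L$.

The weak learners $h_i^k$ of FFGB.L depend only on $D_i$, and Shen et al. show that they are $L/\gamma$-Lipschitz. With a fixed feasible initializer and preset step sizes in $[0,1]$, the output is a convex combination of these functions and the initializer, with coefficients independent of the data. So FFGB.L is an averaging method with budget $1/\gamma$, for any number of rounds and local steps.

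With an exact oracle, which is admissible for every $\gamma$, FFGB.L tends to $\frac1N\sum_iu_i$. At $f=0$ this function has expectation at least $cLM^{-1/d}$ everywhere. Together with (2), this gives the first row of the table.

Put $\alpha=\frac1N\sum_i\alpha_i$ and define
$$\mathfrak R=\inf_{\hat f}\ \sup_{f\in\mathcal F_L}\mathbb E\|\hat f-f\|_\alpha^2,$$
where the infimum is over averaging methods with budget $\Lambda$. The distributions $\alpha_i$ are fixed, so the method may depend on them. We will show that $\mathfrak R\asymp L^2M^{-2/d}\,\Psi$, where
$$\Psi=\Psi_d(N,\Lambda)=\begin{cases}\dfrac{\lg N}{N}+\dfrac1{\Lambda\lambda_1},& d=1,\\[3mm] (N\lambda_2)^{-1/2}+\Lambda^{-2/3},& d=2,\\[2mm] N^{-2/(d+2)}+\Lambda^{-2/(d+1)},& d\ge3,\end{cases}\tag{4}$$
and
$$\lambda_1=\lg\min\{\Lambda,N/\Lambda\},\qquad\lambda_2=\lg\min\{N,\Lambda N^{-3/4}\}.$$

### 3.1 The Lower Bound

**Theorem 1 (Lower bound for averaging).** *Under Assumption 1, for all $d\ge1$, $N\ge1$ and $\Lambda\in[1,\infty]$,*
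$$\mathfrak R\ge c\,L^2M^{-2/d}\,\Psi_d(N,\Lambda).$$

The proof is in Appendix A, and we give only the intuition here. A detail of the target at scale $h\ll M^{-1/d}$ is seen by a fraction $Mh^d$ of the clients, who must therefore amplify it by $1/(Mh^d)$. Such a client typically has one sample on the detail and no other within distance about $M^{-1/d}$. It cannot tell the detail from a much larger variation at that coarser scale, so it amplifies both. This increases the variance and the Lipschitz constant of its function.

For $d\ge3$ and $\Lambda=\infty$, averaging thus has the same effect as label noise. Indeed, the rate equals the classical rate $L^{2d/(d+2)}(\sigma^2/NM)^{2/(d+2)}$ for pooled noisy data (Stone, 1982) at $\sigma=LM^{-1/d}$. In dimensions one and two, unusually close pairs of samples are frequent enough to change the answer.

### 3.2 A Matching Algorithm

Let $r$ be the largest integer power of two with $\kappa Mr^d\le1/2$, so that $r\asymp M^{-1/d}$. Let $\mathcal Q_j$ be the partition of $\mathcal X$ into dyadic cubes of side $s_j=2^{-j}r$.

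Fix a depth $J\ge1$. A cube $A\in\mathcal Q_J$ has ancestors $A=A_J\subset\dots\subset A_0$ with $A_j\in\mathcal Q_j$. They split $A_0$ into the *shells* $E_J=A_J$ and $E_j=A_j\setminus A_{j+1}$ for $j<J$.

A *unit flow* is an array $w=(w_{jk})_{0\le k<j\le J}$ such that
$$\sum_{k<j}w_{jk}(t_j-t_k)=t_J-t_0\quad\text{for all }t\in\mathbb R^{J+1}.\tag{5}$$
Any average of decreasing paths from $J$ to $0$ is a unit flow. The client estimates the mean residual on the outer shell $E_0$. It then transfers the estimate to $E_J$ along the flow, using label differences between pairs of samples. With $n=\lceil M/2\rceil$, put
$$P_0=n\,\alpha_i(E_0)(1-\alpha_i(A_0))^{n-1},\qquad P_{jk}=n(n-1)\,\alpha_i(E_j)\alpha_i(E_k)(1-\alpha_i(A_0))^{n-2}.$$

> **Algorithm 1.** Client procedure for FlowAvg, with depth $J$ and unit flow $w$
>
> 1. Let $u$ be the extension (1) of the first $\lfloor M/2\rfloor$ samples. Compute the residual $e=f-u$ at the other $n$ samples, called *held out*.
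> 2. For each $A\in\mathcal Q_J$, define the constant value of $\hat e$ on $A$ as follows.
>    - If $A_0$ contains exactly one held-out point $x$, and $x\in E_0$, use $\Pi_W(e(x))/P_0$, where $W=Lr2^{J/2}$.
>    - If $A_0$ contains exactly two held-out points, $x\in E_j$ and $x'\in E_k$ with $k<j$, use $w_{jk}(e(x)-e(x'))/P_{jk}$.
>    - Otherwise use $0$.
> 3. Return $g_i(x)=u(x)+\int_{\mathcal X}\hat e\big((1-s_J)x+s_Jz\big)\,dz$.

By convention, FlowAvg with depth $0$ returns $g_i=u$. The server averages the $g_i$.

**Theorem 2 (Error of FlowAvg).** *Under Assumption 1, for all $d\ge1$, $N\ge1$ and $\Lambda\in[1,\infty]$, the depth and the flow can be chosen so that every $g_i$ is $\Lambda L$-Lipschitz and*
$$\sup_{f\in\mathcal F_L}\mathbb E\|\hat f-f\|_\alpha^2\le C\,L^2M^{-2/d}\,\Psi_d(N,\Lambda).$$

For $d\ge3$ the single edge $J\to0$ is enough. For $d=2$, spreading the flow over several shells lowers the variance but raises the Lipschitz constant. For $d=1$, spreading it has the opposite effects. This is why $N$ and $\Lambda$ interact in (4). The proof is in Appendix B.

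### 3.3 Two Consequences

The guarantee (3) concerns the training points. There the minimizer used by Shen et al. agrees with $f$, since $f$ is feasible and has zero loss. Let $\hat{\mathfrak R}$ be defined as $\mathfrak R$, with $\hat\alpha$ in place of $\alpha$.

**Corollary 1 (Optimal radius).** *Let $\gamma\in(0,1]$ and $\Lambda=1/\gamma$. Under Assumption 1, for all $N\ge N_0(d,\kappa,M,\gamma)$,*
$$\hat{\mathfrak R}\asymp\begin{cases}L^2M^{-2}\,\gamma/\lg(1/\gamma),&d=1,\\ L^2M^{-2/d}\,\gamma^{2/(d+1)},&d\ge2.\end{cases}$$

If all $\alpha_i$ are uniform and $d\ge3$, then $\omega\to\mathbb E\,\mathrm W_1(\alpha,\hat\alpha_1)\asymp M^{-1/d}$ as $N\to\infty$ (Dudley, 1969). On such data, (3) can therefore be replaced by $L^2\omega^2\gamma^{2/(d+1)}$, and no averaging method does better. The rate in Corollary 1 is unchanged when the $\alpha_i$ are at constant Wasserstein distance from each other.

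**Remark 1.** FlowAvg can be run with the weak learners of Section 2.2. Starting from $g_i$, query the oracle $K$ times on the current remainder. The remainder shrinks by $(1-\gamma)^K$ in Lipschitz seminorm and on the sample. The sum of the answers, divided by $1+(1-\gamma)^K$, thus respects the budget and converges uniformly to $g_i$ at a geometric rate.

**Corollary 2 (Bias–variance trade-off).** *Let $N=1$ in Assumption 1, and let $0<\varepsilon\le c$. Among estimators $g$ with $\sup_{f\in\mathcal F_L}\|\mathbb Eg-f\|_\alpha\le\varepsilon LM^{-1/d}$, the infimum of $\sup_{f\in\mathcal F_L}\mathbb E\|g-\mathbb Eg\|_\alpha^2$ is of order $L^2M^{-2/d}v_d(\varepsilon)$, where*
$$v_1(\varepsilon)=\log(1/\varepsilon),\qquad v_2(\varepsilon)=\frac{\varepsilon^{-2}}{\log(1/\varepsilon)},\qquad v_d(\varepsilon)=\varepsilon^{-d}\quad(d\ge3).$$

Both corollaries are proved in Appendix C.

## 4 Beyond averaging

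Theorem 1 is a limit on averaging, and other federated algorithms can escape it. The function $\min_iu_i$ is the extension (1) of the pooled data. By (2), a server that takes a minimum reaches error $O(L^2(NM)^{-2/d})$ in one round with budget $1$. To improve FFGB.L beyond (4), one must make the aggregation nonlinear or data-dependent, or let a client's function depend on what other clients have sent. An active final projection onto the Lipschitz ball is one such nonlinearity, and our bound does not cover it.

FlowAvg is designed to establish the rate, and we have not tested it in practice. Its constants grow with the dimension, and it uses the masses $\alpha_i(E_j)$, which a client would have to estimate from unlabelled data. If the feature distributions are unknown, Theorem 1 still applies, but we do not claim that it is tight.

## A Proof of Theorem 1

**Theorem 1 (restated).** *Under Assumption 1, $\mathfrak R\ge cL^2M^{-2/d}\Psi_d(N,\Lambda)$.*

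*Proof.* By scaling, take $L=1$. We bound the Bayes risk under priors that do not depend on the seed. We may therefore fix the seed and assume that the Bayes risk is finite. We use $r$, $s_j$ and $\mathcal Q_j$ from Section 3.2.

For $A\in\mathcal Q_j$ with center $z_A$, define the Haar functional
$$\tau_A(g)=\frac1{|A|}\int_A\operatorname{sign}\big(x^{(1)}-z_A^{(1)}\big)\,g(x)\,dx.$$
Pairing the two halves of $A$ gives $|\tau_A(g)|\le s_j\|g\|_{\rm lip}$. The Haar functions of distinct cubes are orthogonal, so Bessel's inequality gives
$$\kappa\|g\|_\alpha^2\ge\sum_{j\ge0}\sum_{A\in\mathcal Q_j}|A|\,\tau_A(g)^2.\tag{6}$$

We first replace the $N$ clients by one estimator that sees about $M$ labels.

**Lemma 1.** *There is a random element $\Xi$, with law independent of $f$, that determines a finite set $X\subset\mathcal X$ of at least three points. There is also a function $\tilde f$, computed from $\Xi$ and the values of $f$ on $X$, with the following properties.*

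*(i) $\|\tilde f\|_{\rm lip}\le\Lambda$. For every $f\in\mathcal F_1$ at which $\hat f$ has finite risk, and every $A$,*
$$\mathbb E\tau_A(\tilde f)=\mathbb E\tau_A(\hat f),\qquad\mathbb E\tau_A(\tilde f-f)^2\le N\,\mathbb E\tau_A(\hat f-f)^2.$$

*(ii) For $q\le3$ and measurable sets $F_1,\dots,F_q$, the probability that $X$ contains distinct points $a_1\in F_1,\dots,a_q\in F_q$ is at most $C\prod_{n\le q}M|F_n|$.*

*Proof.* Let $\Xi=((x_n,t_n))_{n\ge1}$ be independent uniform points of $\mathcal X\times[0,\kappa]$. Give client $i$ the first $M$ points $x_n$ with $t_n\le p_i(x_n)$, together with their labels. By rejection sampling, each client's data have the correct law. Let $\tilde f$ be the output of the method on these coupled data.

Let $M'$ be the $M$th index with $t_n\le1/\kappa$, and put $X=\{x_1,\dots,x_{M'}\}$. This set contains every client's sample. The variable $M'$ is independent of $(x_n)$ and is a sum of $M$ geometric variables of mean $\kappa^2$. Thus $\mathbb E(M')^q\le CM^q$, and a union bound gives (ii).

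The budget holds on all data labelled by $f$, and coupling preserves expectations. Finally,
$$\operatorname{Var}\tau_A(\tilde f)\le\frac1N\sum_i\operatorname{Var}\tau_A(g_i)=N\operatorname{Var}\tau_A(\hat f),$$
by convexity and by the independence of the original samples. Adding the common squared bias proves (i). ∎

**The prior.** Fix $J\ge1$. For $A\in\mathcal Q_j$, let $\psi_A$ be a rescaled copy of one fixed Lipschitz function, chosen so that
$$\psi_A=0\text{ outside }A,\qquad\tau_A(\psi_A)=1,\qquad\|\psi_A\|_\infty\le C,\qquad\|\psi_A\|_{\rm lip}\le C/s_j.$$
These are the details to be estimated. To mask them, define for $B\in\mathcal Q_l$
$$\chi_B(x)=\min\{1,(2-|x-z_B|_\infty/s_l)_+\},$$
$$\phi_{B,0}=s_l\chi_B,\qquad\phi_{B,n}(x)=(x-z_B)^{(n)}\chi_B(x)\quad(1\le n\le d).$$
Each $\phi_{B,n}$ is $3$-Lipschitz and bounded by $2s_l$. Within one level their supports have bounded overlap. For a coefficient vector $\theta=((\theta_A),(\theta_{B,n}))$, put
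$$f_\theta=c_0s_J\sum_{j=0}^J\sum_{A\in\mathcal Q_j}\theta_A\psi_A+c_0\sum_{l=0}^J2^{-l/4}\sum_{B\in\mathcal Q_l}\sum_{n=0}^d\theta_{B,n}\phi_{B,n}.$$
If all coefficients lie in $[-1,1]$, then
$$\|f_\theta\|_{\rm lip}\le Cc_0\Big(\sum_{j\le J}2^{j-J}+\sum_l2^{-l/4}\Big),\qquad\|f_\theta\|_\infty\le Cc_0\big((J+1)s_J+r\big).$$
So we can fix $c_0>0$, independent of $J$ and $M$, such that $f_\theta\in\mathcal F_1$.

Draw the coefficients independently with density $\cos^2(\pi t/2)$ on $[-1,1]$, independently of the sample locations and of $\Xi$. Their joint density $\nu$, extended by zero, is continuously differentiable. For a coefficient vector $v$, define the score
$$S_v=-\frac{\partial_v\nu(\theta)}{\nu(\theta)}=\sum_mv_m\,\rho(\theta_m),\qquad\rho(t)=\pi\tan(\pi t/2).$$
Direct integration gives $\mathbb E\rho(\theta_m)=0$, $\mathbb E\rho(\theta_m)^2=\pi^2$ and $\mathbb E[\theta_m\rho(\theta_m)]=1$. In particular, if $v$ is a function of $X$, then
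$$\mathbb E\big[|S_v|^q\mid\Xi\big]\le\pi^q\|v\|^q,\qquad q=1,2.\tag{7}$$

Let $v_A$ have entry $1/(c_0s_J)$ in coordinate $A$ and zeros elsewhere, so that $f_{v_A}=\psi_A$. The next lemma shows that a much shorter vector usually has the same effect on the labels.

**Lemma 2.** *Let $2J/3\le j\le J$ and $A\in\mathcal Q_j$. There are a bounded vector $v=v(X)$ and an index $k(X)\in\{0,\dots,j\}$ such that almost surely $f_v=\psi_A$ on $X$, and*
$$\mathbb E\big[\|v\|^q\,\mathbf 1\{k(X)=k\}\big]\le Cr^{-q}\,2^{-dj+(q-d)k},\qquad q=1,2,\quad0\le k\le j.\tag{8}$$

*Proof.* If $X$ misses $A$, take $v=0$ and $k(X)=0$. Suppose that $X$ meets $A$. Let $a$ and $b$ be the nearest and second nearest points of $X$ to $z_A$ in the maximum norm. Then $|a-z_A|_\infty\le s_j/2$.

Put $U_t=\{x:|x-z_A|_\infty<3s_t\}$. For $t\le j$, let $\chi_t$ be the function $\chi_B$ of the level-$t$ ancestor $B$ of $A$. Since $|z_A-z_B|_\infty\le s_t/2$,
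$$\chi_t(x)=1\ \text{ if }|x-z_A|_\infty\le s_t/2,\qquad\chi_t=\psi_A=0\ \text{ outside }U_t.\tag{9}$$
Let $k_2$ be the least $t\ge0$ for which $U_t$ contains fewer than two points of $X$. Define $k_3\le k_2$ likewise with three points. Lemma 1(ii) gives, for all $k,l\ge0$,
$$\mathbb P(X\text{ meets }A,\ k_2\ge k,\ k_3\ge l)\le C2^{-d(j+k+l)}.\tag{10}$$
Indeed, the event places the three nearest points in $\bar A$, $U_{k-1}$ and $U_{l-1}$ respectively, where we drop the corresponding condition if $k=0$ or $l=0$.

Write $l=k_3$. There are three cases.

*Case 1: $l\le j-3$ and $k_2\le l+3$.* Set $k=k(X)=k_2$. The only point of $X$ in $U_k$ is $a$. By (9), the function $\psi_A(a)\chi_k$ agrees with $\psi_A$ on $X$. It equals $f_v$ for a vector with one nonzero entry, and
$$\|v\|\le C2^{k/4}/s_k\le C2^{l/4}/s_k.$$

*Case 2: $l\le j-3$ and $k_2\ge l+4$.* Set $k=k(X)=\min\{k_2,j\}$. The points $a,b$ lie in $U_{l+3}$, so $\chi_l(a)=\chi_l(b)=1$. All other points of $X$ lie outside $U_l$. Let $G$ be the affine function that agrees with $\psi_A$ at $a$ and $b$ and has gradient parallel to $b-a$. By (9), $G\chi_l=\psi_A$ on $X$.

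We claim that $\|\nabla G\|\le C/s_k$. If $k_2>j$, this follows from $\|\psi_A\|_{\rm lip}\le C/s_j$. If $k_2\le j$, then $b\notin U_k$, so $\|a-b\|\ge2s_k$, and the claim follows from $\|\psi_A\|_\infty\le C$.

Let $B$ be the level-$l$ ancestor of $A$. Since $s_l\ge s_k$, we have $|G(z_B)|\le|G(a)|+Cs_l/s_k\le Cs_l/s_k$. The expansion
$$G\chi_l=\frac{G(z_B)}{s_l}\,\phi_{B,0}+\sum_{n=1}^d(\partial_nG)\,\phi_{B,n}$$
shows that $G\chi_l=f_v$, again with $\|v\|\le C2^{l/4}/s_k$.

By (10), Cases 1 and 2 contribute to the left side of (8) at most
$$C\sum_{l\ge0}\big(2^{k+l/4}/r\big)^q\,2^{-d(j+k+l)}\le Cr^{-q}2^{-dj+(q-d)k}.$$
The series converges because $q/4<d$.

*Case 3: $l\ge j-2$.* Set $v=v_A$ and $k(X)=j$. By (10) this case has probability at most $C2^{-3dj}$, so it contributes at most $Cr^{-q}2^{qJ-3dj}$. This is within the bound (8) for $k=j$, because $q(J-j)\le j\le dj$. ∎

From now on $f=f_\theta$, and expectations include the prior. Write $\delta_A^2=\mathbb E\tau_A(\hat f-f)^2$.

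**Lemma 3.** *There are constants $J_0\ge1$ and $c_1\in(0,1)$ with the following property. Let $J\ge J_0$ and $2J/3\le j\le J$. Let $I\subseteq\{0,\dots,j\}$ have complement $I^c$ in this set, and suppose that $I^c$ is empty or*
$$\Lambda\,2^{-(d+1)j}\sum_{k\in I^c}2^{(1-d)k}\le c_1.\tag{11}$$
*Then every $A\in\mathcal Q_j$ satisfies*
$$\delta_A^2\ge cr^2\min\Big\{4^{-J},\ \frac{2^{dj}}{N\sum_{k\in I}2^{(2-d)k}}\Big\},\tag{12}$$
*where the second entry is $+\infty$ if $I$ is empty.*

*Proof.* Put $Z=\tau_A(\tilde f)$ and $Y=\tau_A(f)$. Then $Z$ is square integrable, $|Z|\le\Lambda s_j$ and $|Y|\le s_j$.

Take $v$ from Lemma 2 and condition on $\Xi$. Moving $\theta$ in the direction $v-v_A$ changes no label on $X$, and hence does not change $Z$. Along every line in this direction, the derivative of $\nu$ integrates to zero. Fubini's theorem gives $\mathbb E[ZS_{v-v_A}\mid\Xi]=0$, so
$$\mathbb E[ZS_{v_A}]=\mathbb E[ZS_v].$$
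Moreover, $Y$ equals $c_0s_J\theta_A$ plus terms independent of $\theta_A$, so $\mathbb E[YS_{v_A}]=1$. With $\Omega=\{k(X)\in I\}$, we obtain
$$1=\mathbb E[(Y-Z)S_{v_A}]+\mathbb E[(Z-Y)S_v\mathbf 1_\Omega]+\mathbb E[YS_v\mathbf 1_\Omega]+\mathbb E[ZS_v\mathbf 1_{\Omega^c}].$$

The score $S_{v_A}$ depends only on $\theta$, so Lemma 1(i) lets us replace $Z$ by $\tau_A(\hat f)$ in the first term. By Cauchy–Schwarz, that term is at most $C\delta_A/s_J$. By Cauchy–Schwarz, Lemma 1(i), (7) and (8), the second term is at most
$$C\sqrt N\,\delta_A\,r^{-1}\Big(2^{-dj}\sum_{k\in I}2^{(2-d)k}\Big)^{1/2}.$$
By (7) and (8) with $q=1$, the third term is at most $C(j+1)2^{-(d+1)j}$. The fourth is zero if $I^c$ is empty, and otherwise at most $C$ times the left side of (11).

Choose $J_0$ and $c_1$ so that the last two terms are each at most $1/4$. One of the first two is then at least $1/4$, which gives (12). ∎

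**Choice of parameters.** By (6), every level $j$ to which Lemma 3 applies contributes a constant times the right side of (12) to the Bayes risk. It suffices to obtain each term of $\Psi$ separately. We always take $J\ge J_0$, and we take $j=J$ except in (d).

(a) *The term $\Lambda^{-2/(d+1)}$, for $d\ge2$ and $\Lambda<\infty$.* Take $I=\emptyset$. The sum in (11) is at most $2$, so (11) holds for some $J$ with $2^{(d+1)J}\asymp\Lambda$. Then (12) is of order $r^2\Lambda^{-2/(d+1)}$.

(b) *The term $N^{-2/(d+2)}$, for $d\ge3$.* Take $I^c=\emptyset$ and $2^{(d+2)J}\asymp N$. The sum in (12) is at most $2$, so (12) is of order $r^2N^{-2/(d+2)}$.

(c) *The term $(N\lambda_2)^{-1/2}$, for $d=2$.* Choose $J$ with $N\lambda_2\le16^J\le CN\lambda_2$. Put
$$m=\big\lceil\lg(\Lambda N^{-3/4})+\log_2(2/c_1)\big\rceil,\qquad I=\{0\le k\le J:k<m\},$$
with $m=\infty$ if $\Lambda=\infty$. If $I^c$ is nonempty, the left side of (11) is at most $\Lambda N^{-3/4}2^{1-m}\le c_1$. Since $J\le C\lg N$, the sum in (12) is $\min\{m,J+1\}\le C\lambda_2$. Both entries of the minimum are therefore at least $c(N\lambda_2)^{-1/2}$.

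(d) *The term $(\lg N)/N$, for $d=1$.* Choose $4^J\asymp N$, and use every level $2J/3\le j\le J$ with $I^c=\emptyset$. The sum in (12) is at most $2^{j+1}$, so each level contributes $cr^2/N$. There are at least $J/3\ge c\lg N$ such levels.

(e) *The term $1/(\Lambda\lambda_1)$, for $d=1$ and $\Lambda<\infty$.* Put $m=\lceil\lg(N/\Lambda)\rceil$ and $I=\{k:0\le k\le J-m\}$. Condition (11) reads $\Lambda4^{-J}\min\{m,J+1\}\le c_1$. Take the least $J\ge J_0$ that satisfies it. Minimality gives $4^J\le C\Lambda\min\{m,J\}$. Hence $J\le C\lg\Lambda$, and so $4^J\le C\Lambda\lambda_1$. The second entry of the minimum in (12) is at least $2^{m-1}/N\ge1/(2\Lambda)$. Thus both entries are at least $c/(\Lambda\lambda_1)$.

Since $r\asymp M^{-1/d}$, the theorem follows. ∎

## B Proof of Theorem 2

**Theorem 2 (restated).** *Under Assumption 1 and for suitable parameters, FlowAvg produces $\Lambda L$-Lipschitz local functions and has risk at most $CL^2M^{-2/d}\Psi_d(N,\Lambda)$.*

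*Proof.* Take $L=1$. For a unit flow $w$ of depth $J\ge1$, define
$$\mathsf V=\sum_{k<j}w_{jk}^2\,2^{dj+(d-2)k},\qquad\mathsf H=2^{3J/2}+2^J\max_{k<j}|w_{jk}|\,2^{dj+(d-1)k}.$$

**Lemma 4.** *For every $f\in\mathcal F_1$ and $x\in\mathcal X$, the output of Algorithm 1 satisfies*
$$\|g_i\|_{\rm lip}\le C\mathsf H,\qquad|\mathbb Eg_i(x)-f(x)|\le Cr2^{-J},\qquad\mathbb E(g_i(x)-f(x))^2\le Cr^2(1+\mathsf V).$$

*Proof.* Fix $A\in\mathcal Q_J$ and $y\in A$. The events in step 2 are disjoint, and their probabilities are $P_0$ and $P_{jk}$. We have $n\ge2$, $n\alpha_i(A_0)\le1/2$ and $n\alpha_i(E_j)\asymp2^{-dj}$. Therefore
$$P_0\asymp1,\qquad P_{jk}\asymp2^{-d(j+k)}.$$
The residual $e$ is $2$-Lipschitz, and $E_j\cup E_k\subset A_k$ for $k<j$. So the difference used in step 2 is at most $Cs_k$ in absolute value. By disjointness and (2),
$$|\hat e(y)|\le Cs_J\mathsf H,\qquad\mathbb E\hat e(y)^2\le Cr^2(1+\mathsf V).\tag{13}$$

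Now condition on $u$. Let $e_j$ be the $\alpha_i$-mean of $e$ on $E_j$, and let $\beta$ be the $\alpha_i$-mean of $\Pi_W(e)-e$ on $E_0$. Given any one of the events in step 2, each point involved has law $\alpha_i$ conditioned on its shell. By (5),
$$\mathbb E[\hat e(y)\mid u]=e_0+\beta+\sum_{k<j}w_{jk}(e_j-e_k)=e_J+\beta.$$
Here $|e_J-e(y)|\le Cs_J$. Also $|\Pi_W(t)-t|\le|t|^3/W^2$, so (2) gives $\mathbb E|\beta|\le Cr^3/W^2=Cs_J$. Thus
$$|\mathbb E[\hat e(y)-e(y)]|\le Cs_J.\tag{14}$$

Write step 3 as $g_i=u+\mathcal S\hat e$. The value $\mathcal S\varphi(x)$ is the mean of $\varphi$ over the cube $(1-s_J)x+s_J\mathcal X$, which lies in $\mathcal X$ and contains $x$. Comparing translates of this cube gives $\|\mathcal S\varphi\|_{\rm lip}\le2\sqrt d\,\|\varphi\|_\infty/s_J$. With (13), this proves the first claim.

Finally, $g_i-f=\mathcal S(\hat e-e)+(\mathcal Se-e)$ and $|\mathcal Se-e|\le Cs_J$. The second claim follows from (14). The third follows from (13), (2) and Jensen's inequality. ∎

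The clients are independent, so Lemma 4 gives
$$\mathbb E\|\hat f-f\|_\alpha^2\le Cr^2\Big(4^{-J}+\frac{1+\mathsf V}N\Big).\tag{15}$$
Let $c_2\in(0,1)$ be a small constant, to be fixed last, and let $J$ be the largest integer with $4^J\le c_2/\Psi$. If $J<1$, then $\Psi>c_2/4$. In that case depth $0$ suffices, since $u$ is $1$-Lipschitz and has risk at most $Cr^2$ by (2).

Suppose that $J\ge1$. We have $4^{-J}\le4\Psi/c_2$ and $1/N\le C\Psi$. It is therefore enough to find a flow with
$$\mathsf H\le12\sqrt{c_2}\,\Lambda,\qquad\mathsf V\le CN(\Psi+4^{-J}).\tag{16}$$
A small enough $c_2$ then enforces the budget through Lemma 4, and (15) gives the risk bound.

For $d\le2$ we put $m=\min\{J,\lfloor\lambda_d\rfloor\}\ge1$. Since $2^m/m$ is nondecreasing on the positive integers, $2^m/m\le2\cdot2^{\lambda_d}/\lambda_d$.

*The case $d\ge3$.* Use the single edge $J\to0$. Since $4^J\le c_2\min\{N^{2/(d+2)},\Lambda^{2/(d+1)}\}$,
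$$\mathsf H\le2\cdot2^{(d+1)J}\le2c_2\Lambda,\qquad\mathsf V=2^{dJ}\le N4^{-J}.$$

*The case $d=2$.* Average the edge $J\to0$ and the $m-1$ paths $J\to k\to0$, $1\le k<m$. This flow has at most $2m$ edges, each of weight $1/m$. Hence
$$\mathsf H\le8^J2^m/m,\qquad\mathsf V\le2\cdot4^J/m.$$
The choice of $J$ gives $8^J\le c_2\min\{\Lambda,(N\lambda_2)^{3/4}\}$, so
$$\mathsf H\le2\cdot8^J\,\frac{2+\Lambda N^{-3/4}}{\lambda_2}\le6c_2\Lambda.$$
It also gives $16^J\le N\lambda_2$. We claim that $16^J\le5Nm$. This is clear if $m=\lfloor\lambda_2\rfloor$ or $16^J\le N$. Otherwise $m=J$ and $\lambda_2\le\lg N\le\lg16^J\le5J$, which proves the claim. Thus $\mathsf V\le10N4^{-J}$.

*The case $d=1$.* Average the $m$ paths $J\to k\to k-1\to\dots\to0$, $J-m\le k<J$. The edges out of $J$ have weight $1/m$. For $1\le k<J$, the edge $k\to k-1$ has weight $\min\{1,(J-k)/m\}$. Using $(J-k)2^k\le2^J$ and $m\le J\le2\cdot2^{J/2}$, we get
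$$\mathsf H\le3\cdot4^J/m,\qquad\mathsf V\le2\cdot2^m/m+2J.$$
Since $4^J\le N$,
$$\mathsf V\le4\,\frac{2+N/\Lambda}{\lambda_1}+\lg N\le CN\Psi.$$
It remains to check that $4^J/m\le4\sqrt{c_2}\,\Lambda$. We know that $4^J\le c_2\Lambda\lambda_1$. The inequality is clear if $m=\lfloor\lambda_1\rfloor$ or $4^J\le\sqrt{c_2}\,\Lambda$. Otherwise $m=J$ and
$$\lambda_1\le\lg\Lambda\le\lg(4^J/\sqrt{c_2})\le4J/\sqrt{c_2},$$
which again implies it.

So (16) holds in every dimension. ∎

## C Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For a Lipschitz function $g$, Minkowski's inequality under an optimal coupling gives
$$\big|\|g\|_{\hat\alpha}-\|g\|_\alpha\big|\le\|g\|_{\rm lip}\mathrm W_2(\hat\alpha,\alpha).$$
Applying this to $g=\hat f-f$ yields
$$\big|\hat{\mathfrak R}^{1/2}-\mathfrak R^{1/2}\big|\le(\Lambda+1)L\,\big(\mathbb E\mathrm W_2^2(\hat\alpha,\alpha)\big)^{1/2}.$$
Partition $\mathcal X$ into $q^d$ equal cubes. For each cube $F$, the variable $\hat\alpha(F)$ has mean $\alpha(F)$ and variance at most $\alpha(F)/(NM)$. Matching as much mass as possible inside the cubes gives
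$$\mathbb E\mathrm W_2^2(\hat\alpha,\alpha)\le dq^{-2}+d\sqrt{q^d/(NM)}.$$
Since $q$ is arbitrary, this expectation tends to zero as $N\to\infty$, uniformly in the $\alpha_i$. Meanwhile $\Psi_d(N,1/\gamma)$ tends to $\gamma/\lg(1/\gamma)$ if $d=1$, and to $\gamma^{2/(d+1)}$ if $d\ge2$. Theorems 1 and 2 complete the proof. ∎

*Proof of Corollary 2.* For the upper bound, apply Lemma 4 with $2^{-J}$ comparable to a sufficiently small constant times $\varepsilon$. Use the flows of Appendix B, with $m=1$ if $d=1$ and $m=J$ if $d=2$. In every dimension, $1+\mathsf V\le Cv_d(\varepsilon)$.

For the lower bound, let $g$ satisfy the bias condition and have worst-case variance $L^2M^{-2/d}V$. Run it independently on $N$ identically distributed clients and average. Theorem 1 gives
$$\varepsilon^2+V/N\ge c\,\Psi_d(N,\infty).$$
Take the largest $N$ with $c\,\Psi_d(N,\infty)\ge2\varepsilon^2$, which exists for small $\varepsilon$. By (4), $N\asymp\varepsilon^{-2}v_d(\varepsilon)$. Hence $V\ge N\varepsilon^2\ge c\,v_d(\varepsilon)$. ∎
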